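# Optimizing over Semimetric Polytopes with Several Roots

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

For a complete graph $G=(V,E)$, the *semimetric polytope* $\mathcal M(G)$ consists of the points $x\in\mathbb R^E$ that satisfy, on every triangle $\{i,j,l\}$, the four *triangle inequalities*

$$\begin{aligned}x_{ij}+x_{il}+x_{jl}&\le 2, & x_{ij}-x_{il}-x_{jl}&\le 0,\\ -x_{ij}+x_{il}-x_{jl}&\le 0, & -x_{ij}-x_{il}+x_{jl}&\le 0.\end{aligned}\tag{1}$$

This paper asks which of these inequalities can be kept if linear optimization is to be done exactly by network flows. The question matters for two reasons.

1. Every subsystem gives an upper bound for the max-cut problem, and enlarging the subsystem can only improve the bound.
2. In a Lagrangian method for the whole of $\mathcal M(G)$, the inequalities of a subsystem solvable by flows need not be dualized.

Frangioni, Lodi and Rinaldi [8] keep the triangles through one node, the root. They describe the vertices of this *rooted semimetric polytope*, which are half-integral, and their Theorem 3 reduces optimization over it to a minimum cost flow problem. The bound is the roof dual of [11] (see also [5]). By [6] it can now be computed in $m^{1+o(1)}$ time on a graph with $m$ edges and polynomially bounded integer weights.

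Two extensions should be regarded as known. The triangles through either of two nodes arise from one lift-and-project step [2, 4], so two flow computations handle them. A few additional variables or constraints can be handled by a search in low dimension [17]. The systems considered below have a linear number of further inequalities. A general linear programming algorithm solves them to high accuracy in matrix multiplication time [14], a bound that is at least quadratic in their size.

We choose any $k$ nodes as *terminals* and keep all triangles that contain at least two terminals. Each edge between non-terminals receives its own set of terminals as *roots*, and we also keep the triangles it forms with them. The assignment is *coherent* if no edge has more than two roots, and an edge with two roots has the same roots as the adjacent edges between non-terminals. Our results are as follows.

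- For a coherent assignment and an integer objective $c$, an exact optimum is found by minimum cost flows in expected time $m^{1+o(1)}\operatorname{poly}(k,\log C)$, where $C=2+\|c\|_1$ (Theorem 2). The case $k=1$ is the problem of [8]. In particular, we can keep all triangles through two roots together with all triangles through two terminals. The time is almost linear whenever $k$ and $\log C$ are $m^{o(1)}$.
- Any fixed family of allowed root sets that permits an incoherent assignment is, in the worst case, as hard as general linear programming (Theorem 3).

When every edge has one root, the algorithm combines standard tools with a bound on vertex denominators. The main difficulty arises with two roots. The change of variables of Hu's two-commodity theorem [12] puts the triangles through the roots in network form, but it gives the other triangles three variables per inequality. We show that these triangles can nevertheless be replaced, locally, by a small network, and that solving the resulting flow problem closes a constant fraction of the dual gap. The general idea of iterating on local network approximations is due to Axiotis et al. [1], who use it for sums of submodular set functions.

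## 2 Optimizing over the Multirooted Semimetric Polytope

Let $G=(V,E)$ have $n\ge2$ nodes and $m$ edges. It need not be complete. Let $K\subseteq V$ be a set of $k\ge1$ terminals. We assume that each terminal is adjacent to every other node, which can be arranged by adding at most $kn$ edges of weight zero. The nodes of $N=V\setminus K$ are called *free*, and so are the edges of $E(N)$, the set of edges with both ends in $N$.

**Definition 1.** *A* rooting *$R$ assigns a nonempty set $R_e\subseteq K$ to each free edge $e$. The* multirooted semimetric polytope *$\mathcal M^R(G)$ is the set of $x\in[0,1]^E$ that satisfy (1) on*

*(a) every triangle with at least two terminals, and*

*(b) every triangle $\{a,i,j\}$ with $ij\in E(N)$ and $a\in R_{ij}$.*

*The rooting is* coherent *if $|R_e|\le2$ for all $e$, and $R_{e'}=R_e$ whenever $|R_e|=2$ and the free edges $e,e'$ share a node.*

In a coherent rooting, each connected component of $(N,E(N))$ is of one of two kinds. In a *single* component every edge has one root, which may vary from edge to edge. In a *double* component all edges have the same two roots.

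We first bound the denominators of the vertices, and then use the bound in the algorithm. All proofs are given in the Appendix.

**Theorem 1.** *If $R$ is coherent, the coordinates of each vertex of $\mathcal M^R(G)$ have a common denominator of at most $n^{O(k^2)}$.*

**Theorem 2.** *Let $R$ be coherent, $c\in\mathbb Z^E$ and $C=2+\|c\|_1$. An exact optimal solution of*

$$\max\{c\cdot x\mid x\in\mathcal M^R(G)\}\tag{2}$$

*can be found by solving minimum cost flow problems with at most $m\Lambda$ arcs in total and integer data of at most $\Lambda$ bits, plus $m\Lambda$ further operations, where $\Lambda=\operatorname{poly}(k,\log(nC))$. Hence (2) can be solved in expected time $m^{1+o(1)}\operatorname{poly}(k,\log C)$.*

Taking $R_e=\{r,s\}$ for all $e$ gives the following.

**Corollary 1.** *Let $G$ be complete and $r,s\in K$. An integer objective can be maximized exactly, subject to (1) on all triangles that contain $r$, or $s$, or two nodes of $K$, in expected time $n^{2+o(1)}\operatorname{poly}(k,\log C)$.*

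The polynomial dependence on $k$ cannot be obtained by enumerating the cuts on a node set $S$ and solving a rooted problem for each. Let $n\ge2k\ge4$. Give weight $n-k$ to the edges inside $K$, weight $k-1$ to the edges between $K$ and $N$, and weight zero to the others. Summing the first inequality of (1) over the triangles with exactly two terminals bounds (2) by $\frac23c(E)$. On the other hand, the point equal to $0$ inside $S$, to $\frac12$ on the edges leaving $S$ and to $1$ elsewhere satisfies (1) on every triangle meeting $S$. Its value is at least $(1-\frac{4|S|}{3k})c(E)$. So enumeration needs $|S|\ge k/4$, and thus exponentially many flows.

We now describe the method. Put $X=1-2x$, so that (2) amounts to minimizing $c\cdot X$. The inequalities (1) on a triangle $\{a,i,j\}$ become $|X_{ai}\pm X_{aj}|\le1\pm X_{ij}$, where any of the three nodes may play the role of $a$.

Write $\mu=(X_{ab})_{ab\in E(K)}$, and for $i\in N$ write $y^i=(X_{ai})_{a\in K}$ and $c^i=(c_{ai})_{a\in K}$. Let $\Pi$ be the set of $\mu\in[-1,1]^{E(K)}$ satisfying the triangle inequalities inside $K$, and let

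$$Q(\mu)=\{y\in[-1,1]^K\mid |y_a\pm y_b|\le1\pm\mu_{ab}\text{ for all }a\ne b\}.$$

For any rooting, $X$ is feasible if and only if $\mu\in\Pi$, each $y^i\in Q(\mu)$, and each free edge satisfies

$$-1+\max_{a\in R_{ij}}|y^i_a+y^j_a|\;\le\;X_{ij}\;\le\;1-\max_{a\in R_{ij}}|y^i_a-y^j_a|.\tag{3}$$

For $\mu\in\Pi$ we have $0\in Q(\mu)$. Moreover, the interval (3) is nonempty whenever $y^i,y^j\in Q(\mu)$. Indeed, for $a\ne b$ and signs $\epsilon,\epsilon'$,

$$\epsilon(y^i_a+y^j_a)+\epsilon'(y^i_b-y^j_b)\le(1+\epsilon\epsilon'\mu_{ab})+(1-\epsilon\epsilon'\mu_{ab})=2,$$

and for $a=b$ the left side is at most $2\max(|y^i_a|,|y^j_a|)\le2$.

Let $\sigma_e=1$ if $c_e\ge0$ and $\sigma_e=-1$ otherwise. Choosing the better endpoint in (3), we find that the minimum of $c\cdot X$ for fixed $\mu\in\Pi$ is

$$\Theta(\mu)=\sum_{ab\in E(K)}c_{ab}\mu_{ab}-\sum_{e\in E(N)}|c_e|+\Psi(\mu),$$

where

$$\Psi(\mu)=\min\Big\{\sum_{i\in N}c^i\cdot y^i+\sum_{ij\in E(N)}|c_{ij}|\max_{a\in R_{ij}}|y^i_a+\sigma_{ij}y^j_a|\;\Big|\;y^i\in Q(\mu)\Big\}.\tag{4}$$

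Problem (4) splits over the components of $(N,E(N))$. We solve it exactly by flows, and search for the best $\mu$ in dimension $\binom k2$.

Call a linear program *bidirected* if it consists of bounds on the variables and of equations whose matrix has at most two nonzero entries per column, each equal to $\pm1$. We use the following fact, as [8] does.

**Doubling [9].** *Duplicating every row and column turns a bidirected program into a minimum cost flow problem of twice the size. If there is an optimum, averaging the two copies gives an optimal solution and optimal multipliers. The solution so obtained is half-integral if the bounds and right-hand sides are integral. The multipliers are half-integral if the costs are integral.*

For a single component, the dual of (4) is bidirected. So consider a double component with roots $r,s$, and let $i$ and $e$ range over its nodes and edges. Define

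$$\pi(y)=\Big(\frac{y_r+y_s}2,\frac{y_r-y_s}2\Big),\qquad\text{so that}\qquad\|\pi(y)\|_1=\max(|y_r|,|y_s|).$$

The following polyhedral convex functions on $\mathbb R^2$ are conjugate to each other, with $\min\emptyset=+\infty$:

$$g_i(p_i)=\min\{c^i\cdot y\mid y\in Q(\mu),\ \pi(y)=p_i\},\qquad h_i(\xi_i)=\max_{y\in Q(\mu)}\big(\xi_i\cdot\pi(y)-c^i\cdot y\big).$$

The component contributes to (4) the minimum $F^*$ of

$$F(p)=\sum_ig_i(p_i)+W(p),\qquad W(p)=\sum_{e=ij}|c_e|\,\|p_i+\sigma_ep_j\|_1 .$$

Let $\mathcal F$ be the set of $f=(f_e)$ with $f_e\in\mathbb R^2$ and $\|f_e\|_\infty\le|c_e|$. Fix an order of the ends of each edge, define the linear map $\partial$ by $p\cdot\partial f=\sum_{e=ij}f_e\cdot(p_i+\sigma_ep_j)$, and put

$$H(f)=\sum_ih_i((\partial f)_i).$$

Since $\min_{f\in\mathcal F}p\cdot\partial f=-W(p)$, every $p$ and every $f\in\mathcal F$ satisfy

$$F(p)+H(f)\ge p\cdot\partial f+W(p)\ge0.\tag{5}$$

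To improve a given $f\in\mathcal F$, put $\xi=\partial f$, and let $D=\{-1,0,1\}^2\setminus\{0\}$. For each of the eight directions $d\in D$ and for $\lambda\ge0$, let

$$\phi_{id}(\lambda)=h_i(\xi_i+\lambda d)-h_i(\xi_i).$$

These functions may have many linear pieces, so we coarsen them. Fix $\eta>0$, and let $\tau(\lambda)$ be the least of $\eta,2\eta,4\eta,\dots$ that exceeds $\lambda$. Define the convex function $\psi_{id}$ by $\psi_{id}(0)=0$ and $\psi'_{id}(\lambda)=\phi'_{id}(\tau(\lambda))$, where primes denote right derivatives. The problem MCFP$(f)$ is

$$\begin{aligned}\min\quad&\sum_i\sum_{d\in D}\psi_{id}(\lambda_{id})\\ \text{subject to}\quad&(\partial\bar f)_i-\sum_{d\in D}\lambda_{id}\,d=\xi_i\quad\text{for all }i,\\ &\bar f\in\mathcal F,\quad\lambda\ge0.\end{aligned}$$

With one variable for each linear piece of each $\psi_{id}$, this program is bidirected. Multipliers $p_i\in\mathbb R^2$ enter its Lagrangian as $p_i\cdot(\text{left side}-\text{right side})$.

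**Proposition 1.** *MCFP$(f)$ has a finite optimal value $\rho\le0$. If $(\bar f,\lambda)$ is an optimal solution and $p$ is a vector of optimal multipliers, then*

$$H\big(f+\tfrac18(\bar f-f)\big)\le H(f)+\tfrac18\rho,\tag{6}$$

$$F(p)+H(f)\le-2\rho+4n\eta.\tag{7}$$

Thus one flow computation either closes a constant fraction of the dual gap or returns a nearly optimal $p$. For small $\eta$, a nearly optimal $p$ is exactly optimal, because it lies on a lattice.

## 3 Optimizing without Coherence

Fix $K$ and a family $\mathcal R$ of nonempty subsets of $K$, and let each free edge choose its root set from $\mathcal R$. If $\mathcal R$ contains only singletons, or consists of one pair, then every rooting is coherent and Theorem 2 applies. The next theorem covers all other families.

The *size* of an integer system $Az=b$, $z\ge0$ is the number of its rows and columns plus the sum of $\lceil\log_2(1+|\gamma|)\rceil$ over the nonzero entries $\gamma$ of $A$ and $b$.

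**Theorem 3.** *Let $K$ and $\mathcal R$ be fixed. Suppose that $\mathcal R$ has a member with at least three elements, or has a pair and some other member. From an integer system $Az=b$, $z\ge0$ of size $L$, one can construct in $O(L)$ word operations a graph with $O(L)$ edges, a rooting with all $R_e\in\mathcal R$, an integer vector $c$ with $\|c\|_1=O(L)$, and an integer $\kappa$, such that the system is feasible if and only if (2) has value $\kappa$. Moreover, some of the polytopes with root sets in $\mathcal R$ have vertices with denominators $2^{\Omega(n)}$.*

So Theorem 1 fails for each such family. Extending Theorem 2 to any of them would decide the feasibility of all linear programs in almost linear time. This includes the system of all triangles through three nodes, and even the family $\{\{s,t\},\{s\}\}$.

The change between two and three roots parallels the loss of bounded fractionality between two and three commodities in undirected multiflows [12, 15]. The proof starts from a normal form for linear programs of the kind used in [7, 13, 18].

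These results have limits. Theorem 3 concerns the worst case of a family, not each incoherent rooting. The algorithm of Theorem 2 is weakly polynomial and uses the ellipsoid method on the variables $\mu$, and we make no claim about its practical speed. With $K=V$ it covers the whole semimetric polytope, but then gives only a polynomial bound.

## Appendix

### A. The vertices

Call an equation *binary* if it has the form $\pm z_a\pm z_b=\gamma$ with $a\ne b$, or $\pm z_a=\gamma$. The *blocks* of a binary system are the connected components of the graph joining unknowns that share an equation. The first lemma is standard.

**Lemma 1.** *In each block of a consistent binary system with $\nu$ unknowns, one of the following holds.*

*(i) Every unknown is determined, and is a half-integral combination of the right-hand sides.*

*(ii) The solutions form a line, on which any two unknowns satisfy $z_a=\pm z_b+\gamma$ with $\gamma$ an integral combination of the right-hand sides.*

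*In both cases the absolute values of the coefficients sum to $O(\nu)$.*

*Proof.* Along a spanning tree, write each unknown as $\pm z_0$ plus a signed sum of fewer than $\nu$ right-hand sides. Each remaining equation then holds identically, or expresses $z_0$ or $2z_0$ as a signed sum of at most $2\nu$ right-hand sides. ∎

**Lemma 2.** *Let $R$ be coherent and $\mu\in\Pi$. Then (4) has an optimal solution in which every coordinate is the value at $\mu$ of an affine form whose coefficients, including the constant, lie in $\frac14\mathbb Z$ and are $O(kn)$.*

*Proof.* In a single component, fix the weak signs of the expressions $y^i_a+\sigma_{ij}y^j_a$ at some optimum. On the resulting polytope the objective is linear, so some vertex is optimal. This vertex is the unique solution of a binary system in at most $kn$ unknowns, with right-hand sides $0$, $1$ and $1\pm\mu_{ab}$. Apply Lemma 1.

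In a double component, write $\pi(y^i)=(u_i,v_i)$ and fix instead the weak signs of $u_i+\sigma_{ij}u_j$ and $v_i+\sigma_{ij}v_j$. An optimal vertex is then the unique solution of a system with two parts:

- for each $i$, a binary system in $y^i$ with right-hand sides $1$ and $1\pm\mu_{ab}$;
- some edge equations $u_i+\sigma_{ij}u_j=0$ and $v_i+\sigma_{ij}v_j=0$.

By Lemma 1, the projection onto $(y^i_r,y^i_s)$ of the solutions of the system at $i$ is described by at most two equations. Each is $y^i_r=\gamma$ or $y^i_s=\gamma$ with $\gamma$ a half-integral affine form, or $y^i_r\pm y^i_s=\gamma$ with $\gamma$ an integral affine form. In the new coordinates these read $u_i\pm v_i=\gamma$, $u_i=\gamma/2$ or $v_i=\gamma/2$. They are binary again, and their right-hand sides are half-integral forms with coefficients $O(k)$.

Any solution of these equations and the edge equations lifts to a solution of the whole system. Hence they determine all $u_i$ and $v_i$. By Lemma 1, these values, and so $y^i_r$ and $y^i_s$, have the required form. By uniqueness, each block of type (ii) at $i$ contains $y^i_r$ or $y^i_s$. So Lemma 1 gives the required form for the other coordinates too. ∎

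*Proof of Theorem 1.* Let $X$ correspond to a vertex, and choose $c$ for which it is the unique optimum. Then its part $y$ is the unique optimum of (4) at its part $\mu$, so it has the form given by Lemma 2. Each free coordinate $X_{ij}$ is an endpoint of (3), and so has the same form. Thus $X=T(\mu)$, where $T$ is an affine map that leaves the coordinates $\mu$ unchanged, and $4T$ has integer coefficients of magnitude $O(kn)$.

Substitute $T(\mu')$ into the constraints that are tight at $X$. The resulting system in $\mu'$ has the solution $\mu$. It has no other, since $T(\mu')=X$ forces $\mu'=\mu$. After multiplication by $4$, it has $\binom k2$ unknowns and integer coefficients of magnitude $O(kn)$. Cramer's rule gives $\mu$, and hence $X$ and $x$, a common denominator of at most $n^{O(k^2)}$. ∎

### B. The algorithm

Call $d,d'\in D$ *adjacent* if the angle between them is $45^\circ$. Every vector of $\mathbb R^2$ is a nonnegative combination of two adjacent directions. The next lemma is a signed analogue of the fact that conjugates of L-convex functions are supermodular [16].

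**Lemma 3.** *For adjacent $d,d'$, any $w\in\mathbb R^2$ and $\lambda,\lambda'\ge0$,*

$$h_i(w+\lambda d+\lambda'd')+h_i(w)\ge h_i(w+\lambda d)+h_i(w+\lambda'd').$$

*Proof.* Let $y,y'\in Q(\mu)$ attain the two maxima on the right, and put $\delta=y'-y$. Let $0=\theta_0<\theta_1<\cdots$ be the distinct values among $0$ and the $|\delta_a|$. Then $\delta=\sum_{l\ge1}\delta^l$, where

$$\delta^l_a=\begin{cases}(\theta_l-\theta_{l-1})\operatorname{sgn}\delta_a&\text{if }|\delta_a|\ge\theta_l,\\0&\text{otherwise.}\end{cases}$$

Consider a constraint of $Q(\mu)$ with left side $\epsilon y_a+\epsilon'y_b$, where $|\delta_a|\ge|\delta_b|$. On each $\delta^l$ this expression is zero or has the sign of $\epsilon\delta_a$. The same holds for the bounds. Consequently, at $y$ plus any subsum of the $\delta^l$, each left side lies between its values at $y$ and $y'$. All such points therefore belong to $Q(\mu)$.

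Since $\delta^l$ is a multiple of a $\{0,\pm1\}$ vector, $\pi(\delta^l)$ is zero or a positive multiple of a member of $D$. In the latter case its angles with $d$ and $d'$ are consecutive multiples of $45^\circ$. So $d\cdot\pi(\delta^l)$ and $d'\cdot\pi(\delta^l)$ never have strictly opposite signs.

Let $\delta^+$ be the sum of the $\delta^l$ for which both products are nonnegative. Let $\delta^-$ be the sum of the others, for which both are nonpositive. The points $\hat y=y+\delta^+=y'-\delta^-$ and $\check y=y+\delta^-$ lie in $Q(\mu)$, and

$$\hat y+\check y=y+y',\qquad d\cdot\pi(\hat y)\ge d\cdot\pi(y),\qquad d'\cdot\pi(\hat y)\ge d'\cdot\pi(y').$$

Use $\hat y$ in the first maximum on the left and $\check y$ in the second. ∎

*Proof of Proposition 1.* Every slope of $\phi_{id}$ equals $d\cdot\pi(y)$ for a vertex $y$ of $Q(\mu)$, so it lies in $[-1,1]$. From $\lambda<\tau(\lambda)\le\max(\eta,2\lambda)$ we get $\phi_{id}\le\psi_{id}$ and

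$$2\psi_{id}(\lambda/2)=\int_0^\lambda\phi'_{id}(\tau(\theta/2))\,d\theta\le\int_0^\lambda\phi'_{id}(\max(\eta,\theta))\,d\theta\le\phi_{id}(\lambda)+2\eta.\tag{8}$$

Let $(\bar f,\lambda)$ be feasible, and put $f^+=f+\frac18(\bar f-f)\in\mathcal F$. Then $(\partial f^+)_i$ is the average of the eight points $\xi_i+\lambda_{id}d$. By convexity,

$$H(f^+)-H(f)\le\tfrac18\sum_{i,d}\phi_{id}(\lambda_{id})\le\tfrac18\sum_{i,d}\psi_{id}(\lambda_{id}).$$

Since $H$ is bounded on $\mathcal F$, this shows that $\rho$ is finite, and it proves (6). The feasible solution $(f,0)$ gives $\rho\le0$.

Put $\varepsilon_{id}=\sup_{\lambda\ge0}(\lambda\,d\cdot p_i-\psi_{id}(\lambda))\ge0$. As $p$ is optimal, minimizing the Lagrangian gives

$$-\rho=\sum_{i,d}\varepsilon_{id}+W(p)+p\cdot\xi.\tag{9}$$

Write an arbitrary $w\in\mathbb R^2$ as $\lambda d+\lambda'd'$ with $d,d'$ adjacent and $\lambda,\lambda'\ge0$. By Lemma 3 and then (8),

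$$\begin{aligned}w\cdot p_i-h_i(\xi_i+w)+h_i(\xi_i)&\le\big(\lambda\,d\cdot p_i-\phi_{id}(\lambda)\big)+\big(\lambda'd'\cdot p_i-\phi_{id'}(\lambda')\big)\\&\le2\varepsilon_{id}+2\varepsilon_{id'}+4\eta.\end{aligned}$$

Take the supremum over $w$. Since $g_i$ is the conjugate of $h_i$,

$$g_i(p_i)+h_i(\xi_i)\le p_i\cdot\xi_i+2\sum_d\varepsilon_{id}+4\eta.$$

In particular $g_i(p_i)$ is finite. Sum over $i$ and add $W(p)$. Inequality (7) follows from (9), because $W(p)+p\cdot\xi\ge0$. ∎

*Proof of Theorem 2.* We first solve (4) for a given $\mu\in\Pi$ with common denominator $q$.

*Single components.* Write each edge term as the maximum of $f_e(y^i_a+\sigma_ey^j_a)$ over real $f_e$ with $|f_e|\le|c_e|$. Attach a nonnegative multiplier to each inequality of each $Q(\mu)$. The dual program has one equation for each $y^i_a$, and each of its columns has at most two nonzero entries, equal to $\pm1$. It is bidirected, and its optimal multipliers give an optimal $y$. These programs have $O(m+k^2n)$ columns in total.

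*Double components.* Let $\eta$ be the largest power of $2$ below $1/(128nq)$. Start with $f=0$ and solve MCFP$(f)$. If $\rho\ge-2n\eta$, stop and return $p$. Otherwise replace $f$ by $f^+=f+\frac18(\bar f-f)$ and repeat.

To count the iterations, let $\Delta(f)=H(f)+F^*$. It is nonnegative by (5). Also $\Delta(0)\le C$, since $H(0)\le C$ and $F^*\le0$. In an iteration that does not stop, (7) gives $\Delta(f)\le-4\rho$. Then (6) gives

$$\Delta(f^+)\le\tfrac{31}{32}\Delta(f)\qquad\text{and}\qquad\Delta(f)\ge-\rho/8>n\eta/4.$$

So there are $O(\log(nqC))$ iterations.

We next bound the size of each flow problem. By Lemma 1, the vertices of $Q(\mu)$ lie in $\frac1{2q}\mathbb Z^K$. Hence $\lambda\mapsto h_i(\xi_i+\lambda d)$ is a maximum of lines with slopes in $\frac1{4q}\mathbb Z$. Their intercepts lie in $[-C,C]$, because $\|\xi_i\|_\infty+\|c^i\|_1\le C$. Two such lines of different slopes cannot cross beyond $8qC$. Thus $\psi_{id}$ has $O(\log(nqC))$ pieces.

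Each slope is found by two linear programs in $k$ variables: one evaluates $h_i$, and the other maximizes $d\cdot\pi(y)$ on the optimal face. The bounds in MCFP$(f)$ are multiples of $\eta$. By half-integrality, after $l$ iterations the entries of $f$ are multiples of $\eta/16^l$. So all data have $O(\log(nqC))$ bits.

It remains to show that the returned $p$ is optimal. By (5) and (7),

$$F(p)-F^*\le F(p)+H(f)\le8n\eta<\frac1{16q}.$$

The costs of MCFP$(f)$ lie in $\frac1{4q}\mathbb Z$, so doubling yields $p$ with entries in $\frac1{8q}\mathbb Z$. Fixing $\pi(y)=p_i$ fixes $y_r$ and $y_s$. Hence $g_i(p_i)$ is attained at the unique solution of a binary system with right-hand sides in $\frac1{8q}\mathbb Z$. By Lemma 1, $F(p)\in\frac1{16q}\mathbb Z$. By Lemma 2, $F^*\in\frac1{4q}\mathbb Z$. Therefore $F(p)=F^*$. One linear program in $k$ variables per node recovers the $y^i$.

*The search for $\mu$.* If $k=1$ there is nothing to search for. Otherwise we use the following result [10, Sections 4.3, 6.2 and 6.3]. Suppose a rational polytope is given by a membership oracle, a ball contained in it, and a bound on the encoding length of its vertices. Then a linear function can be minimized over it exactly, in oracle time polynomial in the dimension, that bound, and the encoding lengths of the ball and the function.

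Apply this to

$$\Gamma=\{(\mu,z)\mid\mu\in\Pi,\ \Theta(\mu)\le z\le C+1\}.$$

This polytope contains the ball of radius $\frac13$ about $(0,C)$. Each of its vertices is $(\mu,c\cdot X)$ or $(\mu,C+1)$, where $X$ corresponds to a vertex of $\mathcal M^R(G)$. By Theorem 1, these points have encoding length $\operatorname{poly}(k,\log(nC))$. Membership is decided by testing $\mu\in\Pi$ and solving (4).

So $z$ is minimized with $\operatorname{poly}(k,\log(nC))$ evaluations of (4), each with $\log q\le\operatorname{poly}(k,\log(nC))$. A last evaluation at the optimal $\mu$, with the better endpoints in (3), gives an optimal solution of (2).

Finally, a minimum cost flow problem with $M$ arcs and $B$-bit integer data is solved with high probability in time $M^{1+o(1)}\operatorname{poly}(B)$ [6, Theorem 1.1]. Within the same expected time, a shortest path computation in the residual network [3] gives integral optimal potentials or exposes a failure, in which case we repeat. This gives the stated time bound. ∎

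### C. The reduction

*Proof of Theorem 3.* We first replace $Az=b$, $z\ge0$ by $O(L)$ equations of the forms

$$\zeta_l=1,\qquad\zeta_{l_1}+\zeta_{l_2}=\zeta_{l_3},\qquad\text{with all }\zeta_l\in[0,1].\tag{10}$$

The product of $1+|\gamma|$ over the entries $\gamma$ of $A$ and $b$ is at most $2^L$. This bounds both the sum of their absolute values and every subdeterminant. So a feasible system has a solution with all $z_j\le2^L$.

Create the constant $0$ by $\zeta+\zeta=\zeta$, and the constant $2^{-2L}$ by repeated halving of $1$. Use the variables $2^{-2L}z_j$, and move the negative terms of each scaled equation to the other side. Compute both sides by doublings and additions, and equate them using the constant $0$. For the solution above, all intermediate values lie in $[0,1]$. Thus (10) is feasible exactly when the original system is.

We now build a graph and *impose* $O(L)$ equations, each saying that a defining inequality of $\mathcal M^R(G)$ is tight. Let $c\cdot x\le\kappa$ be the sum of these inequalities, written in the coordinates $x$. Then $\|c\|_1=O(L)$, and (2) has value $\kappa$ exactly when some feasible point satisfies all imposed equations.

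In each of two cases we give *working nodes* coordinates $(\alpha,\beta)$. We also define a *sum link*, a free edge $ij$ that enforces

$$\alpha_i+\beta_i+\alpha_j+\beta_j=2.\tag{11}$$

When we exhibit a feasible point, every terminal not named in the case is taken to be a copy of $s$. This means that $\mu_{as}=1$ and that all other coordinates of $a$ equal those of $s$. Such copying preserves feasibility.

*Case 1: a member of $\mathcal R$ contains distinct $r,s,t$.* Give this root set to all free edges. For each $\epsilon=\pm1$, take two adjacent free nodes $i,j$. At both of them impose

$$y_r+y_s=1+\mu_{rs},\qquad y_r+\epsilon y_t=1+\epsilon\mu_{rt},\qquad y_s+\epsilon y_t=1+\epsilon\mu_{st}.$$

These equations determine $(y_r,y_s,y_t)$, which is therefore the same at both nodes. On their edge impose

$$y^i_r+y^j_r=y^i_s+y^j_s=\epsilon(y^i_t+y^j_t)=1+X_{ij}.$$

Then $y_r=y_s=\epsilon y_t$, so $\mu_{rs}=\epsilon\mu_{rt}=\epsilon\mu_{st}$. The two signs together force $\mu_{rs}=\mu_{rt}=\mu_{st}=0$. With these values, the equations are realized by $(y_r,y_s,y_t)=(\frac12,\frac12,\frac\epsilon2)$ and $X_{ij}=0$.

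At each working node impose $y_r+y_s=1+\mu_{rs}$, and write

$$(y_r,y_s,y_t)=\Big(1-\frac{\alpha+\beta}2,\ \frac{\alpha+\beta}2,\ \frac{\alpha-\beta}2\Big).$$

The quantities $y_s+y_t$, $y_s-y_t$, $y_r-y_t$, $y_r+y_t$, $y_r-y_s$ equal $\alpha$, $\beta$, $1-\alpha$, $1-\beta$, $1-\alpha-\beta$. So the constraints of $Q(\mu)$ on these three coordinates say exactly that $(\alpha,\beta)\in[0,1]^2$.

On a sum link impose $y^i_r+y^j_r=y^i_s+y^j_s=1+X_{ij}$. This forces (11). Conversely, under (11) the lower endpoint of (3) satisfies these equations, since $|y^i_t+y^j_t|\le1$.

*Case 2: all members of $\mathcal R$ have at most two elements.* Then $\mathcal R$ contains a pair $\{s,t\}$ and another set $R'$, and we may assume $t\notin R'$. Impose $\mu_{as}=1$ for all $a\ne s,t$, which forces $y_a=y_s$ at every free node.

A sum link has root set $R'$, and on it we impose $X_{ij}=-1$. By (3), this is possible exactly when $y^i_s+y^j_s=0$.

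Take two free nodes, impose $y_t=1$ at both, and join them by a sum link. The constraints of $Q(\mu)$ give $y_s=\mu_{st}$ at both nodes, so the link forces $\mu_{st}=0$. This is realized by $(y_s,y_t)=(0,1)$.

At a working node put $\alpha=\frac12(1+y_s+y_t)$ and $\beta=\frac12(1+y_s-y_t)$. Again the constraints of $Q(\mu)$ say exactly that $(\alpha,\beta)\in[0,1]^2$, and the condition of a sum link is (11).

*The equations.* In both cases, each side of the square $[0,1]^2$ comes from a defining inequality, so it can be imposed at any working node. We need two more kinds of free edges, both using the chosen root set that contains $s$ and $t$.

- On an *$\alpha$-link* from $i$ to $j$, impose $y^i_s-y^j_s=-(y^i_t-y^j_t)=1-X_{ij}$. This forces $\alpha_i=\alpha_j$. Conversely, if $\alpha_i=\alpha_j$ and $\beta_i\ge\beta_j$, the upper endpoint of (3) satisfies it.
- On a *$\beta$-link* from $i$ to $j$, impose $y^i_s-y^j_s=y^i_t-y^j_t=1-X_{ij}$. This forces $\beta_i=\beta_j$. Conversely, if $\beta_i=\beta_j$ and $\alpha_i\ge\alpha_j$, the upper endpoint of (3) satisfies it.

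In Case 1, the converses use $|y^i_r-y^j_r|=|y^i_s-y^j_s|$.

For each variable $\zeta_l$, take working nodes $P_l$, $P'_l$, $P''_l$ and impose on them $\beta=0$, $\alpha=0$, $\beta=1$, respectively. Join $P''_l$ to the other two by sum links. Calling the first coordinate of $P_l$ $\zeta_l$, we find that the possible positions are exactly

$$P_l=(\zeta_l,0),\qquad P'_l=(0,\zeta_l),\qquad P''_l=(1-\zeta_l,1),\qquad\zeta_l\in[0,1].$$

For an equation $\zeta_l=1$, impose $\alpha=1$ at $P_l$. For an equation $\zeta_{l_1}+\zeta_{l_2}=\zeta_{l_3}$, take a new working node with an $\alpha$-link to $P_{l_1}$, a $\beta$-link to $P'_{l_2}$ and a sum link to $P''_{l_3}$. The first two links place it at $(\zeta_{l_1},\zeta_{l_2})$, where their side conditions hold. Then (11) is precisely the required equation.

So a feasible point satisfies all imposed equations if and only if (10) has a solution. Since $k$ is fixed, the graph has $O(L)$ edges.

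Finally, apply the construction to $\zeta_0=1$ and $\zeta_l+\zeta_l=\zeta_{l-1}$ for $1\le l\le L$. This gives a graph with $O(L)$ nodes and a nonempty face on which $\zeta_L=2^{-L}$. Every vertex of that face has common denominator $2^{\Omega(L)}$. ∎
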